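# Linear semi-infinite reformulations with one index for smooth strongly convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex vector optimization problem in $d$ variables becomes a linear vector semi-infinite problem when its functions are replaced by their tangent planes, but the index set then has dimension $d$. We show that auxiliary variables can reduce this dimension. Assume that the feasible set is bounded and has a Slater point, and that each function is either affine or of class $C^r$, $r\ge 3$, with positive definite Hessian. If $er>md$, the problem has an exact linear reformulation which is indexed by $[0,1]^e$, has $C^m$ coefficients, and satisfies the Slater constraint qualification. For $C^\infty$ functions the index set can therefore be $[0,1]$, for every $d$ and every finite $m$. If $er<md$, the conclusion fails in general, even when the Slater condition is weakened to the existence of Karush-Kuhn-Tucker multipliers. The construction also applies to positively curved $C^r$ convex bodies in $\mathbb R^{d+1}$. For each $\alpha>d/r$, it approximates them within $\varepsilon$ by projections of polytopes of fixed dimension with $O(\varepsilon^{-\alpha})$ facets.

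**Keywords:** Linear vector semi-infinite optimization; Constraint qualifications; KKT conditions; Extended formulations; Hilbert's thirteenth problem

## 1 Introduction

A linear vector semi-infinite optimization (VSIO) problem has the form

$$P:\ \text{"min"}\ \ \Gamma y\quad\text{s.t.}\quad a_t'y\ge b_t,\ t\in T, \tag{1}$$

where $y\in\mathbb R^n$, the rows of the matrix $\Gamma$ are the $p$ objectives, and $T$ is infinite. We use the usual notions of efficient, weakly efficient and (Geoffrion) properly efficient point. Given positive integers $e$ and $m$, we say that $P$, or its constraint system, is of *type* $(e,m)$ when $T=[0,1]^e$ and $t\mapsto(a_t,b_t)$ is of class $C^m$. The *Slater constraint qualification* (SCQ) holds when some point satisfies all the constraints strictly.

A feasible point satisfies the *Karush-Kuhn-Tucker condition* when there are active indices $t_j$, scalars $\mu_j\ge0$ and a nonzero vector $\lambda\in\mathbb R^p_+$ such that

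$$\text{(KKT)}\qquad \Gamma'\lambda=\sum_j\mu_ja_{t_j}.$$

Goberna, Guerra-Vazquez and Todorov [7, Theorem 23] proved that, under the local Farkas-Minkowski constraint qualification, (KKT) characterizes weak efficiency, and (KKT) with positive $\lambda$ characterizes proper efficiency. This covers every problem of type $(e,m)$ satisfying SCQ.

To apply such a test one must find the zeros of $t\mapsto a_t'y-b_t$, and the convenient situation singled out in [7] is that of regular coefficients on an interval. The applications in the same paper lead elsewhere. In [7, Subsection 4.2] a convex problem

$$P_0:\ \text{"min"}\ \ (f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,\bar p,\quad x\in\mathbb R^d, \tag{2}$$

is linearized by means of auxiliary variables and conjugate functions. The resulting index sets are in general $d$-dimensional, and the constraint qualifications need not hold. This raises the question studied here: *how small can the index set of an exact linear reformulation be, if the coefficients are to be smooth and a constraint qualification is to hold?* Without auxiliary variables no reduction is possible in general. Without smoothness, or without a constraint qualification, the question is trivial (Example 2).

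Suppose that each function in (2) is affine or of class $C^r$, $r\ge3$, with positive definite Hessian, and that the feasible set is bounded and has a Slater point. Our answer is as follows.

- If $d/r<e/m$, then $P_0$ has an exact linear reformulation of type $(e,m)$ satisfying SCQ (Theorem 6). In particular, for $C^\infty$ data one index suffices, whatever $d$ and $m$ may be.
- If $d/r>e/m$, there is such a $P_0$ whose efficient values are not those of any problem of type $(e,m)$ in which (KKT) holds at all properly efficient points (Theorem 10).

The question is a convex counterpart of Hilbert's thirteenth problem. Kolmogorov [11] showed that continuous functions on a cube are superpositions of continuous functions of one variable and addition. Vitushkin [17] showed that some $C^r$ functions of $d$ variables are not superpositions of $C^m$ functions of $e$ variables when $d/r>e/m$. Theorem 10 adapts the entropy proof of that result [12]. Our main contribution is the converse. In the present setting the opposite strict inequality is *sufficient*, although the only operations available are intersecting half-spaces and projecting.

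The closest earlier results concern lifts of convex sets [8]. Helton and Nie [10] obtained semidefinite representations of compact semialgebraic convex sets under curvature assumptions. Scheiderer [14] proved that those with Nash-smooth, positively curved boundary are second-order cone representable, and hence can be described by one-parameter families of inequalities. Such representations can only produce semialgebraic sets. The lower bounds in [2], [5] and [13] rest on neighborliness properties, whereas ours concerns sets with smooth, positively curved boundary. For the Euclidean ball, Ben-Tal and Nemirovski [4] found polyhedral approximations of logarithmic size, with a number of variables that grows with the accuracy. To our knowledge, no reduction of the index set with smooth coefficients and SCQ was known for general smooth convex data.

Our theorems are existence results. The number of auxiliary variables is large and depends on the data and on $m$. We do not obtain $C^\infty$ or analytic coefficients, and we leave open the cases $r=2$ and $er=md$.

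Section 2 reduces the problem to finding systems whose coefficients form a set of small box dimension. Section 3 develops two multiscale tools, which Section 4 uses to construct such systems. Section 5 gives the reformulation theorems, and Section 6 shows that their smoothness condition cannot be relaxed beyond the limiting case.

## 2 Thin representations

The Euclidean and maximum norms are denoted by $\|\cdot\|$ and $\|\cdot\|_\infty$, and a prime denotes transposition. The *upper box dimension* of a bounded set $\Sigma$ is

$$\dim_B\Sigma=\limsup_{\varepsilon\to0^+}\frac{\log N(\Sigma,\varepsilon)}{\log(1/\varepsilon)},$$

where $N(\Sigma,\varepsilon)$ is the least number of sets of diameter at most $\varepsilon$ that cover $\Sigma$. It is unchanged by taking closures and does not increase under Lipschitz maps. For a finite union it is the largest of the dimensions.

Let $X\subset\mathbb R^n$ be closed and convex, with $\operatorname{int}X\neq\emptyset$. An *$\alpha$-thin representation* of $X$ is a system

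$$a'(x,y)\ge b,\qquad (a,b)\in\Sigma,$$

in finitely many variables $(x,y)$, with the following properties:

- $\Sigma$ is compact and $\dim_B\Sigma<\alpha$;
- the $x$-components of the solutions form the set $X$, and the $y$-components form a bounded set;
- for each $x\in\operatorname{int}X$ there is a $y$ for which all the inequalities are strict.

The next lemma converts such a system into one of type $(e,m)$. Covering a set of small box dimension by a Hölder image is a known device (see [3]), and we include the short argument.

**Lemma 1** *Let $\Sigma$ be a non-empty compact subset of a Euclidean space with $\dim_B\Sigma<e/m$. Then there is a $C^m$ map $\psi:[0,1]^e\to\operatorname{conv}\Sigma$ whose image contains $\Sigma$. Consequently, the systems with coefficient sets $\Sigma$ and $\psi([0,1]^e)$ have the same solutions and the same Slater points.*

**Proof:** Choose $\beta>\dim_B\Sigma$ and $e_0<e$ with $e_0/\beta>m$. The half-open dyadic cubes of side $2^{-i}$, $i\ge0$, cut $\Sigma$ into cells of generation $i$. Give each non-empty cell the weight $2^{-i\beta}$. The total weight $W$ is finite.

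Order the cells of generation $0$ and the children of each cell. This orders $\Sigma$ lexicographically. Let $\tau(z)\in[0,1]$ be $W^{-1}$ times the total weight of the cells that lie entirely before $z$. If $z$ precedes $\tilde z$ and they are first separated in generation $i$, then $\tau(\tilde z)-\tau(z)\ge2^{-i\beta}/W$, while $\|z-\tilde z\|\le C2^{-i}$. Thus

$$\|z-\tilde z\|\le C|\tau(z)-\tau(\tilde z)|^{1/\beta}.$$

Expand $\tau(z)$ in base $2^e$ and regard its digits as vectors $\epsilon_i\in\{0,1\}^e$. With $\theta=2^{-e/e_0}<1/2$, put

$$t(z)=(1-\theta)\sum_{i\ge1}\theta^{i-1}\epsilon_i\in[0,1]^e.$$

If two expansions first differ at place $i$, then $\|t(z)-t(\tilde z)\|\ge(1-2\theta)\theta^{i-1}$ and $|\tau(z)-\tau(\tilde z)|\le\theta^{e_0(i-1)}$. Hence $\psi(t(z)):=z$ is well defined and

$$\|\psi(t)-\psi(\tilde t)\|\le C\|t-\tilde t\|^{e_0/\beta}.$$

Extend $\psi$ by continuity to the closure of its domain. Since $e_0/\beta>m$, Whitney's extension theorem [18] applies with all derivatives of orders $1,\dots,m$ prescribed to be zero. Off that closed set, Whitney's $C^m$ extension is then an average of values of $\psi$ with respect to a partition of unity. So it takes its values in $\operatorname{conv}\Sigma$. $\square$

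The following example shows why smoothness, a constraint qualification and auxiliary variables have to be considered together.

**Example 2** (a) Every closed convex set is the solution set of countably many inequalities. Multiply them by sufficiently small nonnegative bump functions with disjoint supports in $[0,1]$, and add. This gives a representation with $C^\infty$ coefficients on $[0,1]$, but SCQ fails.

(b) If $0_n\in\operatorname{int}X$, the polar of $X$ is compact and convex, and hence a continuous image of $[0,1]$. So $X$ has a representation on $[0,1]$ that satisfies SCQ and has continuous coefficients.

(c) Suppose that the unit ball of $\mathbb R^{d+1}$ is the solution set of a system of type $(e,1)$ satisfying SCQ, without auxiliary variables. By (KKT), every unit vector is a positive multiple of some $a_t$. The locally Lipschitz map $t\mapsto a_t/\|a_t\|$, defined where $a_t$ is nonzero, therefore covers the sphere. Thus $e\ge d$.

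## 3 Multiscale expansions

We shall write each tangent inequality, indexed by $v\in\mathbb R^d$, as a sum of finitely many inequalities. Each summand will be sensitive to only a small fraction of the digits of $v$. One difficulty is that nearby points can have very different digits, and Subsection 3.1 deals with this. The other is that infinitely many scales must be handled with finitely many variables, which is the subject of Subsection 3.2.

Fix an integer $r\ge3$, a number $\gamma\in\,]0,1[$ such that

$$s:=r-(2r+5)\gamma>2,$$

and an integer $J$ with $(1+\gamma)^{J-1}\ge2r/\gamma$. Starting from a large integer $\nu_0$, choose integers with $(1+\gamma)\nu_l\le\nu_{l+1}\le(1+2\gamma)\nu_l$. Put $\delta_l=2^{-\nu_l}$, $\delta_\infty=0$ and $\vartheta=\delta_0^\gamma$, and assume that $\vartheta\le1/32$. Then

$$\delta_l^{1+2\gamma}\le\delta_{l+1}\le\vartheta\delta_l,\qquad \delta_{l+J-1}^{\gamma}\le\delta_l^{2r}. \tag{3}$$

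In this section and the next, $C$ denotes constants which do not depend on $\delta_0$, on the levels, or on the points considered.

### 3.1 Chains and shadows

Let $V=[-\delta_0/2,\delta_0/2]^d$, and let $\mathcal D_l$ be its subdivision into closed cubes of side $\delta_l$. Two cubes of $\mathcal D_l$ are *neighbors* if they intersect; this includes equality. For each $v\in V$ fix a nested sequence of cubes $Q_l(v)\in\mathcal D_l$ containing $v$, and let $c_l(v)$ be their centers.

For $u,v\in V$, let $k=k(u,v)$ be the last level at which $Q_l(u)$ and $Q_l(v)$ are neighbors. They are then neighbors at every level $l\le k$, and $k=\infty$ exactly when $u=v$.

A *chain* is a sequence $\sigma=(\sigma_l)_{l\ge0}$ in $\mathbb R^d$ with $\sigma_0=0_d$ whose *digits*

$$\xi_l(\sigma)=\sigma_l-\sigma_{l-1},\qquad l\ge1,$$

satisfy $\|\xi_l(\sigma)\|_\infty\le2\delta_{l-1}$. Its limit is denoted by $\sigma_\infty$. The sequence $c(v)=(c_l(v))_l$ is a chain with limit $v$.

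The *color* $\kappa_l(v)$ is the class of $c_l(v)$ modulo $3\delta_l\mathbb Z^d$. At each level we label the possible colors by $1,\dots,3^d$. Let $\hat c_l=\hat c_l(u,v)$ be the unique point in the class $\kappa_l(v)$ such that

$$\|\hat c_l-c_l(u)\|_\infty\le\delta_l.$$

Since $\|\hat c_l-u\|_\infty\le3\delta_l/2$, the sequence $\hat c$ is a chain with limit $u$. Moreover,

$$\hat c_l=c_l(v)\iff l\le k. \tag{4}$$

We call $\hat c$ the *shadow* of $v$ at $u$. It is an expansion of $u$ that follows the expansion of $v$ as long as the two points are close. Put

$$\Delta_l=\xi_l(c(v))-\xi_l(\hat c).$$

**Lemma 3** *For all $u,v\in V$ the following statements hold.*

*(i) If $u\ne v$, then $\|\Delta_{k+1}\|\ge3\delta_{k+1}$.*

*(ii) For every set $\Lambda$ of levels, $\sum_{l\in\Lambda}\|\Delta_l\|\le7\sqrt d\,\big\|\sum_{l\in\Lambda}\Delta_l\big\|$.*

*(iii) If two sets of levels are at distance at least $2$ from each other, the corresponding sums $A$ and $\tilde A$ of the vectors $\Delta_l$ satisfy*
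$$\|A\|\,\|\tilde A\|\le3\sqrt d\,\vartheta\,(\|A\|^2+\|\tilde A\|^2).$$

**Proof:** The vector $c_l(v)-\hat c_l$ belongs to $3\delta_l\mathbb Z^d$ and differs from $v-u$ by at most $2\delta_l$ in the maximum norm. Hence $\Delta_l\in3\delta_l\mathbb Z^d$ and $\|\Delta_l\|_\infty\le2\delta_{l-1}+2\delta_l$. The first fact and (4) give (i). The second gives

$$\sum_{i>l}\|\Delta_i\|_\infty\le\tfrac94\delta_l. \tag{5}$$

Let $l$ be the first level of $\Lambda$ with $\Delta_l\ne0_d$; if there is none, (ii) is trivial. Then $\|\Delta_l\|_\infty\ge3\delta_l$, so (5) yields

$$\Big\|\sum_{i\in\Lambda}\Delta_i\Big\|_\infty\ge\tfrac14\|\Delta_l\|_\infty,\qquad\sum_{i\in\Lambda}\|\Delta_i\|_\infty\le\tfrac74\|\Delta_l\|_\infty.$$

This proves (ii).

For (iii), suppose that the first nonzero term of either sum occurs in $A$, at level $l$. Then $\|A\|_\infty\ge3\delta_l/4$. The nonzero terms of $\tilde A$ have level at least $l+2$, so $\|\tilde A\|_\infty\le9\delta_{l+1}/4\le3\vartheta\|A\|_\infty$. $\square$

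### 3.2 Approximation by kernels of finite rank

Write $\tau_l(v)=(\kappa_{l+1}(v),\dots,\kappa_{l+J}(v))$. This tuple takes at most $3^{dJ}$ values.

The proof of the next lemma reuses a fixed supply of coordinates at all scales, choosing each new direction orthogonal to those in use nearby. Related ideas occur in the embedding theorems of Assouad [1] and Tao [16].

**Lemma 4** *Let $\mathcal P$ be a Euclidean space whose dimension does not depend on $\delta_0$. Let $\omega_l\in\mathcal P$ satisfy $\|\omega_l\|\le C$. Let $\Phi$ map chains to $\mathcal P$, with $\|\Phi(\sigma)-\Phi(\tilde\sigma)\|\le C\delta_l$ whenever $\sigma$ and $\tilde\sigma$ agree up to level $l$. Define*

$$M(u,v)=\Phi(\hat c(u,v))+\sum_{l\ge1}\delta_l^s\,\delta_{l-1}^{-2}\,\|\Delta_l\|^2\,\omega_l. \tag{6}$$

*Then there are an integer $N$, a bounded map $Z:V\to\mathbb R^N$ with first coordinate $1$, and a bounded family of linear maps $Y(u):\mathbb R^N\to\mathcal P$, such that:*

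*(i) $\|Y(u)Z(v)-M(u,v)\|\le C\delta_{k+1}^r$ for all $u,v\in V$;*

*(ii) if $l\ge J$, $Q_l(v)=Q_l(\tilde v)$ and $\tau_l(v)=\tau_l(\tilde v)$, then $\|Z(v)-Z(\tilde v)\|\le C\delta_l^{s-\gamma}$.*

**Proof:** *Step 1: one term for each level.* Let $\sigma^{[l]}$ be the chain that agrees with $\sigma$ up to level $l$ and is constant afterwards. Write $M=M_0+\sum_{l\ge1}M_l$, where $M_0$ consists of $\Phi(\hat c^{[J]})$ and the first $J$ terms of the series in (6), and

$$M_l=\Phi(\hat c^{[l+J]})-\Phi(\hat c^{[l+J-1]})+\delta_{l+J}^s\|\eta_l-\hat\eta_l\|^2\omega_{l+J}.$$

Here $\eta_l=\xi_{l+J}(c(v))/\delta_{l+J-1}$ and $\hat\eta_l=\xi_{l+J}(\hat c)/\delta_{l+J-1}$ are bounded. By (3), $\|M_l\|\le C\delta_l^{2r}$ for $l\ge1$.

Let $D=(d+2)3^{dJ}$, and divide $\mathbb R^D$ into blocks $\mathbb R\times\mathbb R^d\times\mathbb R$, one for each value of $\tau_l$. Let $z_l(v)\in\mathbb R^D$ be equal to

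$$\big(\delta_l^r,\ \delta_{l+J}^{s-\gamma}\eta_l,\ \delta_{l+J}^{s-\gamma}\|\eta_l\|^2\big)$$

in the block $\tau_l(v)$, and to zero elsewhere.

Suppose that $1\le l\le k$. By (4) and the definition of the shadow, $\hat c^{[l+J]}$ is determined by $Q=Q_l(v)$, $\tau=\tau_l(v)$ and $Q_{l+J}(u)$. For each neighbor $Q$ of $Q_l(u)$ we may therefore define a linear map $y_l(u,Q):\mathbb R^D\to\mathcal P$ which sends a vector $(\beta_1,\beta_2,\beta_3)$ of the block $\tau$ to

$$\beta_1\delta_l^{-r}\Big(\Phi(\hat c^{[l+J]})-\Phi(\hat c^{[l+J-1]})+\delta_{l+J}^s\|\hat\eta_l\|^2\omega_{l+J}\Big)+\delta_{l+J}^\gamma(\beta_3-2\hat\eta_l'\beta_2)\,\omega_{l+J}.$$

We set it equal to zero on a block for which no $v$ gives the pair $(Q,\tau)$. Then

$$M_l(u,v)=y_l(u,Q_l(v))\,z_l(v)\qquad(1\le l\le k). \tag{7}$$

By (3), both $y_l$ and $z_l$ have norm at most $C\delta_l^r$. They depend on $u$ and $v$, respectively, only through the cube of level $l+J$.

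*Step 2: placing all levels in one space.* We shall choose linear isometries $E_Q:\mathbb R^D\to\mathbb R^{N_0}$ for $Q\in\mathcal D_l$, $l\ge1$, and set

$$Z_l(v)=E_{Q_l(v)}z_l(v),\qquad Y_l(u)=\sum_{Q\text{ neighbor of }Q_l(u)}y_l(u,Q)E_Q'.$$

Assume that they have been chosen at the levels below $l$. For $Q\in\mathcal D_l$, let $\mathcal L(Q)$ be the span of the vectors $\sum_{i<l}Z_i(v)$ and the rows of the matrices $\sum_{i<l}Y_i(v)$, taken over all $v$ with $Q_l(v)=Q$.

The terms with $i\le l-J$ are the same for all these $v$. The remaining terms involve at most $3^dJ$ isometries, which are determined by $Q$. Hence

$$\dim\mathcal L(Q)\le D_0:=1+\dim\mathcal P+3^dJD.$$

Call two cubes of $\mathcal D_l$ *close* if they have a common neighbor. Each cube is close to at most $5^d$ cubes. Take $N_0=5^d(D_0+D)$. We can then choose the $E_Q$, $Q\in\mathcal D_l$, one after another, so that the range of $E_Q$ is orthogonal to

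- $\mathcal L(\tilde Q)$ for every $\tilde Q$ close to $Q$, and
- the range of $E_{\tilde Q}$ for every previously treated $\tilde Q\in\mathcal D_l$ close to $Q$.

For $1\le l\le k(u,v)$, these relations and (7) give

$$\Big(\sum_{i<l}Y_i(u)\Big)Z_l(v)=0,\qquad Y_l(u)\sum_{i<l}Z_i(v)=0,\qquad Y_l(u)Z_l(v)=M_l(u,v).$$

Consequently

$$\Big(\sum_{l=1}^kY_l(u)\Big)\Big(\sum_{l=1}^kZ_l(v)\Big)=\sum_{l=1}^kM_l(u,v).$$

All three series are bounded by $C$, and their tails beyond level $k$ have norm at most $C\delta_{k+1}^r$. So the full series $\sum_lY_l$ and $\sum_lZ_l$ satisfy (i) with $M-M_0$ in place of $M$.

The kernel $M_0$ depends on $v$ only through $Q_J(v)$. We represent it exactly by adding to $Z$ the indicators of the conditions $Q_J(v)=Q$, $Q\in\mathcal D_J$. We also add a constant first coordinate. This proves (i).

*Step 3: proof of (ii).* The added coordinates agree at $v$ and $\tilde v$. The terms $Z_i$ with $i>l$ contribute at most $C\delta_l^r$. For $i\le l$, the isometry and the block are the same at both points. Thus $Z_i(v)=Z_i(\tilde v)$ if $i+J\le l$, and otherwise the difference has norm at most $C\delta_{i+J}^{s-\gamma}$. Summing over $i$ gives (ii). $\square$

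## 4 Affine minorants of a strongly convex function

We identify the space of affine functions on $\mathbb R^d$ with $\mathbb R^{d+1}$. This section is devoted to the proof of the following result.

**Proposition 5** *Let $h$ be of class $C^r$, $r\ge3$, near $v_0\in\mathbb R^d$, with positive definite Hessian at $v_0$. Let $\alpha>d/r$. Then there are arbitrarily small closed cubes $V$ centered at $v_0$ such that*

$$X_V=\{\ell\text{ affine}:\ \ell(v)\le h(v)\text{ for all }v\in V\}$$

*has an $\alpha$-thin representation.*

### 4.1 Choice of the parameters

We may assume that $v_0=0_d$. Fix a closed ball $U$ about the origin and $\mu>0$ such that the eigenvalues of $B_u:=\frac12\nabla^2h(u)$ lie in $[\mu,1/\mu]$ for $u\in U$. Put $\mu_1=\mu/(49d)$. Choose, in this order:

1. an integer $w\ge\max\{r,\,4/(\mu\mu_1)\}$;
2. a number $\gamma>0$ so small that $s>2$ and
$$\frac{d(1+2\gamma)}{s-\gamma}+4dw\gamma<\alpha; \tag{8}$$
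3. an integer $q\ge2w$ with $(1+\gamma)^q\ge2$, and $J$ as in Section 3.

The number $\delta_0$ is chosen last. It will be as small as needed, and in particular all chains will lie in $U$.

We sort the levels by their class $j\in\mathbb Z_q$ modulo $q$. For a chain $\sigma$, put

$$\pi_j(\sigma)=\sum_{i\equiv j}\xi_i(\sigma),\qquad\pi_j^l(\sigma)=\sum_{i\equiv j,\ i\le l}\xi_i(\sigma).$$

Thus $\sum_j\pi_j(\sigma)=\sigma_\infty$ and $\sum_j\pi^l_j(\sigma)=\sigma_l$. We write $\pi=(\pi_j)_j$ and abbreviate $\pi(c(v))$ to $\pi(v)$.

Let $\mathcal I$ be the family of subsets of $\mathbb Z_q$ with at most $w$ elements. Let $\zeta=(\zeta_j)_{j\in\mathbb Z_q}$ be variables in $\mathbb R^d$. We denote by $\mathcal P$ the space of tuples $(F_I)_{I\in\mathcal I}$ in which $F_I$ is a polynomial of degree at most $r-1$ in the variables $\zeta_j$, $j\in I$. It carries the Euclidean norm of the coefficients. Finally, let $\mathcal S F=\sum_IF_I$.

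### 4.2 Splitting the function

Let $T_u$ be the Taylor polynomial of degree $r-1$ of $h$ at $u$. For a chain $\sigma$, put $p_0=T_{0_d}$ and $p_l=T_{\sigma_l}-T_{\sigma_{l-1}}$. Taylor's theorem gives

$$\|D^ip_l(\sigma_l)\|\le C\delta_{l-1}^{\,r-i}\qquad(l\ge1,\ 0\le i\le r-1). \tag{9}$$

Define

$$H_I(\sigma;\zeta)=\sum_{l\ge0}\sum_{i=0}^{r-1}\frac1{i!}\sum_{\{j_1,\dots,j_i\}=I}D^ip_l(\sigma_l)\big[\zeta_{j_1}-\pi_{j_1}^l(\sigma),\dots,\zeta_{j_i}-\pi_{j_i}^l(\sigma)\big]. \tag{10}$$

The inner sum runs over the ordered $i$-tuples, with repetitions allowed, whose set of entries is $I$. The series converges by (9). Summing over $I$ reassembles the Taylor expansion of each $p_l$ at $\sigma_l$, so

$$\sum_IH_I(\sigma;\zeta)=\sum_{l\ge0}p_l\Big(\sum_j\zeta_j\Big)=T_{\sigma_\infty}\Big(\sum_j\zeta_j\Big). \tag{11}$$

In particular, the functions $h_I(v):=H_I(c(v);\pi(v))$ satisfy

$$\sum_Ih_I(v)=h(v). \tag{12}$$

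We also have

$$\big|h_I(v)-H_I(\hat c(u,v);\pi(v))\big|\le C\delta_k^r. \tag{13}$$

Indeed, by (4) the terms with $l\le k$ in the two series coincide. If $l>k$ and $\sigma$ is either $c(v)$ or $\hat c$, then $\|\pi_j(v)-\pi_j^l(\sigma)\|\le C\delta_k$. By (9) the corresponding term is at most $C\delta_{l-1}^{r-i}\delta_k^i$ in absolute value. Since $r-i\ge1$, summing over $l>k$ gives (13).

### 4.3 Splitting the curvature

Let $\ell_u(v)=h(u)+\nabla h(u)'(v-u)$. We construct a tuple $(G_I(u;\cdot))_I\in\mathcal P$, with coefficients that are Lipschitz functions of $u\in U$ and independent of $\delta_0$, having two properties. First, identically in $A=(A_j)_j$,

$$\sum_IG_I(u;A)=(T_u-\ell_u)\Big(u+\sum_jA_j\Big). \tag{14}$$

Second, for $u,v\in V$ and the particular vectors

$$A_j=\pi_j(v)-\pi_j(\hat c)=\sum_{l\equiv j}\Delta_l, \tag{15}$$

we have

$$G_I(u;A)\ge0\ \text{ for all }I,\qquad G_{\{j\}}(u;A)\ge\tfrac{\mu_1}4\|A_j\|^2\ \text{ for all }j. \tag{16}$$

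As in [14, Lemma 3.12], we set aside a sum of squares and use it to absorb the smaller terms.

Consider the windows $W_j=\{j,\dots,j+w-1\}\subset\mathbb Z_q$. Put $\bar A_j=\sum_{i\in W_j}A_i$ and

$$O_j=\frac1w\Big(\bar A_j'B_u\bar A_j-\mu_1\sum_{i\in W_j}\|A_i\|^2\Big).$$

Each index belongs to $w$ windows, and each pair of consecutive indices belongs to $w-1$ windows. The right-hand side of (14) therefore equals

$$\sum_jO_j+\mu_1\sum_j\|A_j\|^2+\frac2w\sum_jA_j'B_uA_{j+1}+\text{(remaining terms)}. \tag{17}$$

The remaining terms are of two kinds:

- multiples of $A_i'B_uA_j$ by constants in $[0,1]$, where $i$ and $j$ are distinct and not consecutive in $\mathbb Z_q$;
- terms $\frac1{i!}D^ih(u)[A_{j_1},\dots,A_{j_i}]$ with $3\le i\le r-1$.

Their number $n_1$ does not depend on $\delta_0$.

Now evaluate at (15). Lemma 3(ii) gives $\sum_{i\in W_j}\|A_i\|^2\le49d\|\bar A_j\|^2$, so $O_j\ge0$. By the choice of $w$,

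$$\tfrac2wA_j'B_uA_{j+1}+\tfrac{\mu_1}4\big(\|A_j\|^2+\|A_{j+1}\|^2\big)\ge0.$$

A remaining term with set of indices $I$ is at most $C\vartheta\sum_{j\in I}\|A_j\|^2$ in absolute value. This follows from Lemma 3(iii) for the first kind, and from $\|A_j\|\le C\delta_0\le C\vartheta$ for the second. For small $\delta_0$, such a term becomes nonnegative when we add $\frac{\mu_1}{4n_1}\sum_{j\in I}\|A_j\|^2$ to it.

We take all the added squares from the second sum in (17). At least $\frac{\mu_1}4\|A_j\|^2$ is left for each $j$. Every resulting piece involves at most $w$ indices. Grouping the pieces by their sets of indices defines the $G_I$ and proves (14) and (16). The coefficients are affine functions of the derivatives of $h$ at $u$ of order at most $r-1$, so they are Lipschitz.

### 4.4 The auxiliary variables

Define $\Phi(\sigma)\in\mathcal P$ by

$$\Phi_I(\sigma)(\zeta)=G_I\big(\sigma_\infty;\zeta-\pi(\sigma)\big)-H_I(\sigma;\zeta).$$

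If two chains agree up to level $l$, their limits and their vectors $\pi$ differ by at most $C\delta_l$. The terms of (10) up to level $l$ coincide, and by (9) the coefficients of the later terms add up to at most $C\delta_l$. Thus $\Phi$ satisfies the hypothesis of Lemma 4.

Let $\omega_l\in\mathcal P$ be the following tuple of constants. Its $I$-th entry is $|\mathcal I|^{-1}-1$ if $I=\{j\}$ with $j\equiv l$, and is $|\mathcal I|^{-1}$ otherwise. Then $\mathcal S\omega_l=0$. By (11) and (14), the kernel $M$ of (6) satisfies

$$\mathcal SM(u,v)=-\ell_u\Big(\sum_j\zeta_j\Big). \tag{18}$$

Let $Y(u)$ and $Z(v)$ be given by Lemma 4. We modify $Y(u)$ so that it respects (18) exactly. Let $\Pi$ be the orthogonal projection of $\mathcal P$ onto $\ker\mathcal S$. By (18), $M^\perp(u):=M(u,v)-\Pi M(u,v)$ does not depend on $v$. For $z\in\mathbb R^N$ with first coordinate $z^{(1)}$, put

$$Y_uz=\Pi Y(u)z+z^{(1)}M^\perp(u).$$

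Then $Y_uZ(v)-M(u,v)=\Pi\big(Y(u)Z(v)-M(u,v)\big)$, so the estimate of Lemma 4(i) remains valid. In addition,

$$\mathcal S(Y_uz)=-z^{(1)}\ell_u\Big(\sum_j\zeta_j\Big)\qquad\text{for all }z\in\mathbb R^N. \tag{19}$$

We claim that, for small $\delta_0$,

$$h_I(v)+(Y_uZ(v))_I(\pi(v))\ge0\qquad\text{for all }u,v\in V,\ I\in\mathcal I. \tag{20}$$

To see this, put

$$R_j=\sum_{l\equiv j}\delta_l^s\delta_{l-1}^{-2}\|\Delta_l\|^2,\qquad R=\sum_jR_j.$$

By Lemma 3(ii) and $s>2$,

$$R_j\le49d\,\delta_0^{s-2}\|A_j\|^2\le\tfrac{\mu_1}4\|A_j\|^2.$$

The series in (6) contributes $R/|\mathcal I|$ to each component, and in addition subtracts $R_j$ from the component $\{j\}$. Hence (13), (16) and Lemma 4(i) show that the left-hand side of (20) is at least

$$R/|\mathcal I|-C\delta_k^r.$$

This is zero when $u=v$. When $u\ne v$, Lemma 3(i) and (3) give

$$R\ge\delta_{k+1}^{s}\Big(\frac{\delta_{k+1}}{\delta_k}\Big)^2\ge\delta_{k+1}^{s+4\gamma},\qquad\delta_k^r\le\delta_{k+1}^{r(1-2\gamma)}=\delta_{k+1}^{s+5\gamma}\le\vartheta R.$$

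So (20) holds as soon as $C\vartheta\le1/|\mathcal I|$. We now fix $\delta_0$.

### 4.5 The linear system

The auxiliary variable is a pair $(\ell^*,Y)$, where $\ell^*$ is an affine function and $Y:\mathbb R^N\to\mathcal P$ is linear. It ranges over the finite-dimensional vector space of pairs such that

$$\mathcal S(Yz)=-z^{(1)}\ell^*\Big(\sum_j\zeta_j\Big)\qquad\text{for all }z\in\mathbb R^N.$$

We use coordinates in this space, so that no equations appear in the system. The inequalities are

$$\begin{aligned}
(YZ(v))_I(\pi(v))&\ge-h_I(v), && v\in V,\ I\in\mathcal I,\\
\ell^*(v)&\ge\ell(v), && v\text{ a vertex of }V.
\end{aligned} \tag{21}$$

They are linear in $(\ell,\ell^*,Y)$.

Adding the inequalities of the first line over $I$ and using (12), we get $\ell^*\le h$ on $V$. So every solution has $\ell\in X_V$.

Conversely, let $\ell\in X_V$, and let $u$ minimize $h-\ell$ on $V$. The first-order condition at $u$ and the inequality $h(u)\ge\ell(u)$ give $\ell_u\ge\ell$ on $V$. By (19) and (20), $(\ell,\ell_u,Y_u)$ solves (21).

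If $\ell\in\operatorname{int}X_V$, then $\ell+2\varepsilon\in X_V$ for some $\varepsilon\in\,]0,1]$. Take the pair just constructed for $\ell+2\varepsilon$. Subtract $\varepsilon$ from $\ell^*$, and add $\varepsilon z^{(1)}/|\mathcal I|$ to each component of $Yz$. Together with $\ell$, the new pair satisfies every inequality of (21) with slack at least $\varepsilon/|\mathcal I|$.

All the pairs used above lie in a bounded set. We add finitely many inequalities that confine $(\ell^*,Y)$ to a box containing this set in its interior. We then replace the coefficient set by its closure. This preserves the solutions, and it preserves strictness at the points just constructed because their slack is uniform.

### 4.6 The dimension of the coefficient set

The coefficient vector of the inequality $(I,v)$ is a polynomial function of the bounded vector

$$\Psi_I(v)=\big(h_I(v),\ (\pi_j(v))_{j\in I},\ Z(v)\big).$$

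It remains to prove that $\dim_B\Psi_I(V)<\alpha$ for every $I$.

Given a small $\varepsilon>0$, let $l_1$ and $l_2$ be the first levels with $\delta_{l_1}^{s-\gamma}\le\varepsilon$ and $\delta_{l_2}\le\varepsilon$, respectively. Classify the points $v\in V$ according to

- the cube $Q_{l_1}(v)$ and the tuple $\tau_{l_1}(v)$, and
- the digits $\xi_l(c(v))$ with $l\le l_2$ whose class modulo $q$ belongs to $I$.

For two points of the same class, the values of $Z$ differ by at most $C\varepsilon$, by Lemma 4(ii). The same is true of $\pi_j$ and of all its partial sums $\pi_j^l$, for $j\in I$.

In the series for $h_I$, the terms with $l\le l_1$ involve the same multilinear forms at both points. The norms of these forms have a bounded sum, and their arguments differ by at most $C\varepsilon$. By (9), the terms with $l>l_1$ add up to at most $C\delta_{l_1}^r\le C\varepsilon$. Thus $\Psi_I$ maps each class to a set of diameter at most $C\varepsilon$.

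The binary logarithm of the number of classes is at most

$$d\nu_{l_1}+C+d\sum_{j\in I}\ \sum_{l\equiv j,\ l\le l_2}(\nu_l-\nu_{l-1}).$$

Write $L=\log_2(1/\varepsilon)$. By minimality, $\nu_{l_1}\le(1+2\gamma)L/(s-\gamma)$ and $\nu_{l_2-1}\le L$. Since $\nu_l-\nu_{l-1}\le2\gamma\nu_{l-1}$ and $\nu_{l+q}\ge2\nu_l$, each inner sum is at most $4\gamma L$. Hence $\dim_B\Psi_I(V)$ is at most the left-hand side of (8). This completes the proof of Proposition 5. $\square$

## 5 Reformulations satisfying the Slater condition

Throughout this section $r\ge3$ is an integer.

### 5.1 Convex vector optimization

**Theorem 6** *Assume that each function in problem (2) is affine or of class $C^r$ on $\mathbb R^d$ with positive definite Hessian. Assume also that the feasible set is bounded and that $g_j(\hat x)<0$ for some $\hat x$ and all $j$. If $er>md$, there is a linear VSIO problem*

$$P:\ \text{"min"}\ \ z\quad\text{s.t.}\quad a_t'(x,z,y)\ge b_t,\ t\in[0,1]^e,$$

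*of type $(e,m)$ which satisfies SCQ and has the following properties.*

*(i) A pair $(x,z)\in\mathbb R^d\times\mathbb R^p$ extends to a feasible point of $P$ if and only if $x$ is feasible for $P_0$ and $f_i(x)\le z_i$ for all $i$.*

*(ii) A feasible point $(x,f(x),y)$ is efficient (weakly efficient, properly efficient) for $P$ if and only if $x$ has the same property for $P_0$.*

*(iii) For such a point, $x$ is weakly efficient for $P_0$ if and only if $(x,f(x),y)$ satisfies (KKT). It is properly efficient if and only if (KKT) holds with all components of $\lambda$ positive.*

*In particular, if the functions are of class $C^\infty$, one can take $e=1$ for every $m$.*

**Proof:** Let $B$ be a compact box whose interior contains the feasible set. Let $g$ be one of the non-affine functions in (2). Its gradient is a $C^{r-1}$ diffeomorphism of $\mathbb R^d$ onto an open set $\Omega$. On $\Omega$, the conjugate $h=g^*$ has gradient $(\nabla g)^{-1}$. So $h$ is of class $C^r$ there, with positive definite Hessian.

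Cover the compact set $\nabla g(B)$ by finitely many cubes $V\subset\Omega$ given by Proposition 5 with $\alpha=e/m$. For $x\in B$, the maximum of $v'x-h(v)$ over these cubes is $g(x)$. Thus $g(x)\le\rho$ if and only if the affine function $v\mapsto v'x-\rho$ belongs to each $X_V$. If $g(x)<\rho$, it belongs to each $\operatorname{int}X_V$.

Impose the corresponding thin systems, with separate auxiliary variables, taking $\rho=z_i$ for $f_i$ and $\rho=0$ for $g_j$. Add the inequalities that come from $x\in B$ and from the affine functions. The resulting system satisfies (i), and its coefficient set is compact with upper box dimension less than $e/m$. It has a Slater point over $(\hat x,\hat z)$ whenever $\hat z_i>f_i(\hat x)$ for all $i$. Lemma 1 turns it into a system of type $(e,m)$ satisfying SCQ.

By (i), the set of objective values of $P$ is that of $P_0$ plus $\mathbb R_+^p$. This gives (ii) for efficiency and weak efficiency. It also gives (ii) for proper efficiency, which in convex problems amounts to minimizing a weighted sum with positive weights [6]. Statement (iii) follows from (ii) and [7, Theorem 23], recalled in Section 1. $\square$

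Strong efficiency is not included in (ii), because the auxiliary variables need not be unique.

### 5.2 Convex bodies and their discretization

A convex body is *of class $C^r_+$* if its boundary is a $C^r$ hypersurface with positive Gaussian curvature.

**Theorem 7** *Every convex body $K\subset\mathbb R^{d+1}$ of class $C^r_+$ has an $\alpha$-thin representation for each $\alpha>d/r$. If $er>md$, then $K$ is a projection of the compact solution set of a system of type $(e,m)$ satisfying SCQ.*

**Proof:** The support function $h_K$ is of class $C^r$ away from the origin, and its Hessian at $v$ is positive semidefinite with kernel $\mathbb Rv$ (see [15, Section 2.5]). Its restriction to each hyperplane $v_i=\pm1$ therefore has positive definite Hessian.

Cover each facet of $[-1,1]^{d+1}$ by finitely many $d$-dimensional cubes given by Proposition 5. Then $x\in K$ if and only if $v'x\le h_K(v)$ on all these cubes, and the inequalities are strict when $x\in\operatorname{int}K$. Joining the thin systems proves the first assertion. Lemma 1 gives the second. $\square$

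A polytope in $\mathbb R^{d+1}$ that contains such a body and lies within distance $\varepsilon$ of it needs on the order of $\varepsilon^{-d/2}$ facets, however smooth the body is [9]. A fixed number of auxiliary variables lowers this exponent.

**Corollary 8** *Let $K\subset\mathbb R^{d+1}$ be of class $C_+^r$, and let $\alpha>d/r$. There are $n$ and $C$, depending on $K$ and $\alpha$, with the following property. For every $\varepsilon\in\,]0,1[$, some polytope in $\mathbb R^n$ with at most $C\varepsilon^{-\alpha}$ facets has a projection which contains $K$ and lies within distance $\varepsilon$ of $K$.*

**Proof:** Take an $\alpha$-thin representation of $K$, with coefficient set $\Sigma$, compact solution set $F$ and Slater point $\hat y$. The slack at $\hat y$ is bounded away from zero, because $\Sigma$ is compact.

Intersect a fixed box containing $F$ with the half-spaces given by an $\varepsilon$-net of $\Sigma$. This uses $O(\varepsilon^{-\alpha})$ inequalities. A point $y$ of this polytope violates each inequality of $\Sigma$ by $O(\varepsilon)$ at most. Hence $(1-\theta)y+\theta\hat y\in F$ for some $\theta=O(\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. $\square$

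### 5.3 Robust linear vector optimization

The robust counterparts in [7, Subsection 4.1] are indexed by the uncertainty sets themselves.

**Corollary 9** *Let $S_1,\dots,S_{\bar p}\subset\mathbb R^{d+1}$ be convex bodies of class $C^r_+$. Assume that the system $\{a'x\ge b,\ (a,b)\in\bigcup_jS_j\}$ satisfies SCQ. If $er>md$, its solution set is a projection of the solution set of a system of type $(e,m)$ satisfying SCQ.*

**Proof:** Choose $s_j\in\operatorname{int}S_j$. The polar $K_j$ of $S_j-s_j$ is again of class $C^r_+$ (see [15, Section 2.5]). Put $\chi=(-x,1)$ and $\rho_j=-s_j'\chi$. The constraints indexed by $S_j$ say that $\rho_j\ge0$ and $\chi\in\rho_jK_j$.

Take an $(e/m)$-thin representation of $K_j$, multiply its right-hand sides by $\rho_j$, and add $\rho_j\ge0$. This describes the same condition. The case $\rho_j=0$ is included, since the representation has a bounded solution set. At a Slater point of the given system we have $\rho_j>0$ and $\chi/\rho_j\in\operatorname{int}K_j$. So the union of the new systems satisfies SCQ, and Lemma 1 applies. $\square$

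## 6 Necessity of the smoothness condition

The next theorem allows any number of variables and any linear objectives. It asks only that the efficient values be preserved. Its hypothesis on multipliers is satisfied whenever the local Farkas-Minkowski constraint qualification holds at all feasible points, and in particular under SCQ.

**Theorem 10** *Let $r\ge3$ and $er<md$, and put $V_0=[-2,-1]^d$. There is a $C^r$ function $f$ on $\mathbb R^d$ with positive definite Hessian such that the problem*

$$P_0:\ \text{"min"}\ \ (x_1,\dots,x_d,f(x))\quad\text{s.t.}\quad x\in V_0$$

*has the following property. Every linear VSIO problem of type $(e,m)$ with the same set of efficient values as $P_0$ has a properly efficient point at which (KKT) fails.*

**Proof:** Consider the functions $h(v)=\|v\|^2/2+\varphi(v)$, where $\varphi$ ranges over an open ball $\mathcal B$ about zero in the Banach space of $C^r$ functions supported in $V_0$. We take $\mathcal B$ so small that all eigenvalues of $\nabla^2h$ are at least $1/2$.

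Then $f=h^*$ is of class $C^r$ with positive definite Hessian. The diffeomorphism $\nabla h$ is the identity outside $\operatorname{int}V_0$, so it maps $V_0$ and $\operatorname{int}V_0$ onto themselves. The point $x=\nabla h(v)$ minimizes $f(x)-v'x$, and the weight vector $\lambda_v=(-v,1)$ is positive for $v\in V_0$. Hence the efficient values of $P_0$ form the graph of $f$ over $V_0$.

Suppose that a problem (1) of type $(e,m)$ has these efficient values and satisfies (KKT) at all its properly efficient points. We show that $\varphi$ then belongs to a meager subset of $\mathcal B$.

Let $v\in\operatorname{int}V_0$ and $x=\nabla h(v)$, and let $y$ be a feasible point with $\Gamma y=(x,f(x))$. Since $y$ is efficient, it minimizes some nonzero, nonnegatively weighted sum of the objectives. Any such weight vector is normal to the graph of $f$ at $(x,f(x))$, and so is a positive multiple of $\lambda_v$. Thus $y$ is properly efficient, and (KKT) holds with $\lambda=\lambda_v$. By Carathéodory's theorem there are $t_j\in[0,1]^e$ and $\mu_j\ge0$, $j=1,\dots,n$, such that

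$$\Gamma'\lambda_v=\sum_j\mu_ja_{t_j},\qquad\lambda_v'\Gamma y=-h(v)=\sum_j\mu_jb_{t_j}. \tag{22}$$

For an integer $M$, consider the points $v$ for which (22) has a solution with $y$ feasible, $\|y\|\le M$ and $0\le\mu_j\le M$. They form a relatively closed subset of $\operatorname{int}V_0$. By Baire's theorem, one of these sets contains a cube $V$ with rational vertices. Increasing $M$, we may assume that it also bounds $\|\Gamma\|$ and the $C^m$ norm of the coefficients.

Let $\mathcal H(n,M,V)$ be the set of $\varphi\in\mathcal B$ for which such bounded data, with such solutions of (22) for all $v\in V$, exist. There are countably many of these sets, so it suffices to prove that each is nowhere dense.

Take two members $\varphi$ and $\tilde\varphi$ whose data differ by at most $\varepsilon$ in the uniform norm. Let $v\in V$. Combining the multipliers of the first problem with the feasible point $\tilde y$ of the second, we obtain

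$$-\tilde h(v)=\lambda_v'\tilde\Gamma\tilde y\ \ge\ \sum_j\mu_j\tilde a_{t_j}'\tilde y-C_0\varepsilon\ \ge\ \sum_j\mu_j\tilde b_{t_j}-C_0\varepsilon\ \ge\ -h(v)-C_1\varepsilon.$$

The constants depend only on $d$, $n$ and $M$. By symmetry, $|\varphi-\tilde\varphi|\le C_1\varepsilon$ on $V$.

A bounded subset of $C^m([0,1]^e)$ can be covered by $\exp(O(\varepsilon^{-e/m}))$ sets of uniform diameter $\varepsilon$ [12]. Therefore a subset of $\mathcal H(n,M,V)$ whose elements are at mutual uniform distance greater than $C_1\varepsilon$ on $V$ has at most $\exp(O(\varepsilon^{-e/m}))$ elements.

Now take any open ball in $\mathcal B$. For some $c>0$ and all small $\varepsilon$, the cube $V$ contains the disjoint supports of at least $c\varepsilon^{-d/r}$ bump functions of height $3C_1\varepsilon$ and width proportional to $\varepsilon^{1/r}$, such that every sum of a subfamily has $C^r$ norm less than the radius of the ball. Adding these sums to the center gives at least $2^{c\varepsilon^{-d/r}}$ elements of the ball at mutual distance $3C_1\varepsilon$ on $V$.

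If $\mathcal H(n,M,V)$ were dense in the ball, it would contain equally many elements at mutual distance greater than $C_1\varepsilon$. Since $d/r>e/m$, this is impossible for small $\varepsilon$. So each $\mathcal H(n,M,V)$ is nowhere dense, and Baire's theorem provides a $\varphi\in\mathcal B$ outside all of them. $\square$
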